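\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{Monotone Weakly Submodular Functions over Matroids:\\
A Square-Root Barrier for One Pass and the Limit of Local Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weakly (or proportionally) submodular functions of Borodin, L\^e and Ye include monotone submodular functions and sums of metric distances. Like submodular functions, the monotone members of this class can be maximized within a constant factor over a matroid by local search. We show that the resemblance ends when the elements are read only once, in adversarial order. The best approximation ratio for a matroid of rank $s$ is then $\Theta(\sqrt{s})$. On streams of length $n+s-1$, every randomized algorithm with ratio $\sqrt{s}/4$ needs $\Omega(n/\sqrt{s})$ bits, even if it knows the whole function in advance. A deterministic algorithm that knows $s$ and may query dependent sets attains ratio $O(\sqrt{s})$ while storing $O(s\log s)$ elements. If every query must be a union of at most $w\ge3$ independent sets, the best ratio becomes $\Theta(\sqrt{s}+s/w)$. A second pass, or a cardinality constraint, restores a constant ratio.

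We also determine how far the analysis of local search can be improved. Its ratio is at most $8+6/(s^2-1)$, where the earlier bound tended to $10.22$. The limit $8$ is tight, even for uniform matroids and exchanges of $o(s)$ elements at a time.
\end{abstract}

{\bf keywords:} proportionally submodular functions, matroids, streaming, local search, lower bounds

\section{Introduction}

Many selection problems ask for a set that is both valuable and diverse. Value is often modelled by a monotone submodular function, and diversity by a sum of metric distances, which is supermodular. Borodin, L\^e and Ye \cite{BLY} placed both in a single class by weighting the submodular inequality with cardinalities. They call a normalized, non-negative function $f$ \emph{weakly submodular} if
\begin{equation}\label{eq:def}
|T|f(S)+|S|f(T)\ \ge\ |S\cap T|f(S\cup T)+|S\cup T|f(S\cap T)
\qquad\text{for all } S,T.
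\end{equation}
They showed that the basic algorithms for submodular maximization still give constant ratios for the monotone functions in this class.\footnote{The class was later renamed \emph{proportionally submodular}. It differs from the class defined by the submodularity ratio of Das and Kempe \cite{DK}, which is also called weakly submodular. Throughout, the term refers to \eqref{eq:def}.} In particular, over a matroid of rank $s$, local search has ratio at most $14.5$, and their bound tends to $10.22$ as $s$ grows.

For monotone submodular functions, a constant ratio over a matroid does not require running local search to completion. It is enough to look at each element once and swap it in when the gain is large \cite{CK}. Our main result is that no one-pass method with small memory can do this for weakly submodular functions. The loss is polynomial in the rank, and we determine it up to a constant factor. All functions below are monotone, and streams are in adversarial order.

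\begin{itemize}
\item On streams of length $n+s-1$, ratio $\sqrt{s}/4$ in one pass requires $\Omega(n/\sqrt{s})$ bits (Theorem~\ref{thm:public}). This holds for randomized algorithms with unlimited computation, for a fixed and publicly known function, and for a partition matroid with two parts.
\item Given $s$, a deterministic polynomial-time algorithm attains ratio $O(\sqrt{s})$ in one pass over any matroid, and stores $O(s\log s)$ elements (Theorem~\ref{thm:alg}). It has to evaluate $f$ on sets that are far from independent. With queries restricted to unions of $w\ge 3$ independent sets, the best ratio is $\Theta(\sqrt{s}+s/w)$ (Corollary~\ref{cor:tight}).
\item Two passes give a constant ratio for every matroid, and one pass gives a constant ratio for uniform matroids (Theorem~\ref{thm:two}).
\end{itemize}

Our streaming algorithms finish with a local search on the stored elements, and we give an asymptotically tight analysis of that procedure. A local optimum is within a factor $8+6/(s^2-1)$ of the optimum. On the other hand, there are uniform matroid instances with ratio $8s/(s+12r)$ in which no exchange of at most $r$ elements helps (Theorem~\ref{thm:ls}). So the constant $10.22$ of \cite{BLY} can be lowered to $8$ and no further.

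Section~\ref{sec:prelim} fixes the models and derives the inequalities that we use. Section~\ref{sec:examples} constructs the functions behind the lower bounds, and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:ls} treats local search. Sections~\ref{sec:lower} and~\ref{sec:upper} contain the streaming lower bounds and algorithms. Section~\ref{sec:conclusion} lists open problems.

\section{Preliminaries}\label{sec:prelim}

Objective functions are monotone and satisfy $f(\emptyset)=0$. We write $S+u$ for $S\cup\{u\}$, $S-u$ for $S\setminus\{u\}$, and $f(A\mid C)$ for $f(A\cup C)-f(C)$. Matroids have rank $s\ge2$ and no loops, since loops can be discarded on sight. The \emph{width} of a set is the least number of independent sets that cover it. An algorithm has ratio $\rho\ge1$ if it always returns a feasible set, of expected value at least $\OPT/\rho$.

\subsection{Marginal values}

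Given $S$ and $T$, let $C=S\cap T$, $A=S\setminus T$ and $B=T\setminus S$, with sizes $c$, $a$ and $b$. Inequality \eqref{eq:def} is trivial if $c=0$. For $c\ge1$ it is equivalent to
\begin{equation}\label{eq:marg}
f(A\cup B\mid C)\ \le\ \Bigl(1+\frac bc\Bigr)f(A\mid C)+\Bigl(1+\frac ac\Bigr)f(B\mid C).
\end{equation}
With $\Delta_f=f(S\cup T)+f(C)-f(S)-f(T)$, it is also equivalent to
\begin{equation}\label{eq:delta}
c\,\Delta_f\ \le\ b\,f(A\mid C)+a\,f(B\mid C).
\end{equation}
Taking $B=\{u\}$ in \eqref{eq:marg} bounds the growth of a marginal value:
\begin{equation}\label{eq:grow}
f(u\mid D)\ \le\ \frac{|D|\,f(u\mid C)+f(D)-f(C)}{|C|}
\qquad\text{for }\emptyset\ne C\subseteq D,\ u\notin D.
\end{equation}

Part (i) of the next lemma is due to Santiago and Yoshida \cite{SY}. We include a proof because the same argument gives the other two parts.

\begin{lemma}\label{lem:avg}
Let $f$ be monotone and weakly submodular.
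\begin{enumerate}
\item[(i)] If $A$ and $C$ are disjoint, with sizes $a$ and $c\ge1$, then
\[
f(A\mid C)\le\frac{3c^2+3ca+a^2-1}{3c(c+1)}\sum_{u\in A}f(u\mid C).
\]
The coefficient is less than $7/3$ if $a\le c$, and less than $13/3$ if $a\le2c$.
\item[(ii)] If $|Z|=s\ge2$, then $\sum_{z\in Z}f(z\mid Z-z)\le\frac{3s}{s+1}f(Z)$.
\item[(iii)] If $|Z|=s\ge2$, then some pair in $Z$ has value at least $f(Z)/s^3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Add the elements of $A$ to $C$ in uniformly random order, and let $d_t$ be the expected gain of step $t+1$, for $0\le t<a$. Then $f(A\mid C)=\sum_t d_t$. Suppose $c+t\ge1$ and $t+1<a$. Let $C'$ be the set after $t$ steps, and let $v,u$ be the next two elements. By \eqref{eq:grow},
\[
f(u\mid C'+v)\le\frac{(c+t+1)f(u\mid C')+f(v\mid C')}{c+t}.
\]
Both marginal values on the right have expectation $d_t$. Hence $d_{t+1}\le\frac{c+t+2}{c+t}d_t$. In other words, $d_t/\bigl((c+t)(c+t+1)\bigr)$ is non-increasing in $t$ as long as $c+t\ge1$.

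For (i), compare each $d_t$ with $d_0=\frac1a\sum_{u\in A}f(u\mid C)$ and use
\[
\sum_{t=0}^{a-1}(c+t)(c+t+1)=\frac a3\,(3c^2+3ca+a^2-1).
\]
For (ii) and (iii), take $C=\emptyset$ and $A=Z$. Comparing each $d_t$, $t\ge1$, with $d_{s-1}$ gives $f(Z)\ge\frac{s+1}3d_{s-1}$, and the sum in (ii) equals $s\,d_{s-1}$. Comparing with $d_1$ gives $f(Z)\le d_0+\frac{s^3-s}{6}d_1\le s^3(d_0+d_1)$, and $d_0+d_1$ is the average value of a pair.
\end{proof}

\subsection{Streaming models}

Distinct elements of a universe $U$ arrive in an order fixed in advance by an adversary. A set is feasible if it is independent and all its elements occur in the stream. The rank $s$ of the stream is known beforehand. We use two standard ways of measuring memory.

In the \emph{element-store model} \cite{HKMY}, the function is hidden behind a value oracle. The algorithm may query or output only elements that it currently holds, and a discarded element is lost for the rest of the pass. We count the elements held. Our lower bounds in this model allow unlimited additional memory.

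In the \emph{public model}, the algorithm knows the function and the matroid on all of $U$, and does not know which elements will arrive. We count the bits kept between arrivals.

\section{Examples of Weakly Submodular Functions}\label{sec:examples}

\subsection{A capped function with hidden complements}

Let $P=\{e_1,\dots,e_n\}$, and let $K_1,\dots,K_n$ be sets of size $s-1$, disjoint from $P$ and from one another. Put $K=\bigcup_iK_i$ and $U=P\cup K$. The \emph{groups} are the singletons $\{e_i\}$ and the sets $K_i$. Let $t(S)$ be the number of groups that $S$ meets.

Call $S$ \emph{plain} if $S\subseteq P$, or if $S\subseteq(P-e_i)\cup K_i$ for some $i$. Otherwise call it \emph{mixed}. Subsets of plain sets are plain, and whether a set is plain depends only on the groups that it meets. Define
\begin{equation}\label{eq:hard}
h(S)=\begin{cases}|S\cap K|&\text{if $S$ is mixed,}\\ 0&\text{if $S$ is plain,}\end{cases}
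\qquad g=\sqrt s\,t+h,\qquad f=\min\{s,\,g\}.
\end{equation}
Thus $K_i+e_i$ has value $s$, whereas $K_i+e_j$ has value at most $2\sqrt s$ for $j\ne i$.

Inequality \eqref{eq:grow} limits how much of this difference can be concealed. If two elements have the same marginal value $\sqrt s$ on a set of size $c$, one of them can gain only about $s\sqrt{s}/c$ when $s$ more elements are added. Large subsets of $P$ would therefore expose $e_i$. The cap prevents this, because any $\lceil\sqrt s\,\rceil$ elements of $P$ already reach it.

\begin{proposition}\label{prop:hard}
The function $f$ in \eqref{eq:hard} is monotone and weakly submodular.
\end{proposition}

\begin{proof}
Both $t$ and $h$ are monotone and vanish on $\emptyset$, so the same is true of $f$. Fix $S=C\cup A$ and $T=C\cup B$ with $c\ge1$. If $f(S)=s$, then $f(A\cup B\mid C)=f(A\mid C)$ and \eqref{eq:marg} holds. The case $f(T)=s$ is symmetric.

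Otherwise $f=g$ on $C$, $S$ and $T$, and $f(S\cup T)\le g(S\cup T)$. Since $t$ is submodular, $\Delta_f\le\Delta_g\le\Delta_h$. By \eqref{eq:delta} it suffices to prove
\begin{equation}\label{eq:goal}
c\,\Delta_h\le b\,g(A\mid C)+a\,g(B\mid C).
\end{equation}
The right side is non-negative. Also, $g(C)<s$ gives
\begin{equation}\label{eq:small}
|C\cap P|\le t(C)<\sqrt s.
\end{equation}
There are four cases.
\begin{enumerate}
\item \emph{$S\cup T$ is plain.} Then $\Delta_h=0$.
\item \emph{$S$ and $T$ are mixed.} Then $\Delta_h=h(C)-|C\cap K|\le0$.
\item \emph{Exactly one of $S,T$ is mixed, say $S$.} Then $C$ is plain and $\Delta_h=|B\cap K|\le b$. The mixed set $S$ meets a group that $C$ misses. By \eqref{eq:small},
\[
g(A\mid C)\ge\sqrt s+|S\cap K|\ge|C\cap P|+|C\cap K|=c,
\]
and \eqref{eq:goal} follows.
\item \emph{$S$ and $T$ are plain and $S\cup T$ is mixed.} If $C$ met some $K_i$, then both $S$ and $T$ would lie in $(P-e_i)\cup K_i$, and their union would be plain. So $C\subseteq P$, and $c<\sqrt s$ by \eqref{eq:small}. Therefore $c\,\Delta_h\le\sqrt s\,(a+b)$. Each of $S,T$ meets a group that the other misses, as otherwise the union would again be plain. Hence $g(A\mid C)$ and $g(B\mid C)$ are at least $\sqrt s$, and \eqref{eq:goal} follows.\qedhere
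\end{enumerate}
\end{proof}

\subsection{A function that is symmetric on small sets}

Let $P$ be a subset of the universe, let $e\in P$, and let $w\ge1$ be an integer. Define
\begin{equation}\label{eq:width}
f_e(S)=w\,|S\cap(P-e)|+g_e(S),\qquad
g_e(S)=\begin{cases}w+|S|&\text{if }e\in S,\\ \min\{|S|,w\}&\text{if }e\notin S.\end{cases}
\end{equation}

\begin{proposition}\label{prop:width}
The function $f_e$ is monotone and weakly submodular. If $S\subseteq P$ and $|S|\le w$, then $f_e(S)=(w+1)|S|$, whatever the choice of $e$.
\end{proposition}

\begin{proof}
Monotonicity and the last claim follow directly from the definition. The first term of $f_e$ is linear, so it is enough to check \eqref{eq:delta} for $g_e$. If $e\in C$, then $\Delta_{g_e}=0$. If $e\notin S\cup T$, then $\Delta_{g_e}\le0$ by concavity. In the remaining case we may assume $e\in A$. Then $\Delta_{g_e}=b-g_e(B\mid C)\le b$, while $g_e(A\mid C)\ge(w+c)-w=c$.
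\end{proof}

\subsection{An interpolation between two cubes}

The function $|S|^3$ is weakly submodular \cite[Proposition 3.10]{BLY}. We modify it so that one set of size $s$ gains a factor of $8$. Let $U=Z\cup O$, where $Z$ and $O$ are disjoint sets of size $s$. Put
\begin{equation}\label{eq:cube}
x(S)=|S\cup Z|,\qquad \lambda(S)=2-\frac{2s}{x(S)},\qquad
F(S)=\bigl(1-\lambda(S)\bigr)|S|^3+\lambda(S)\,x(S)^3.
\end{equation}
Here $0\le\lambda\le1$, $F(Z)=s^3$ and $F(O)=8s^3$.

\begin{proposition}\label{prop:cube}
The function $F$ is monotone and weakly submodular.
\end{proposition}

\begin{proof}
We have $F(\emptyset)=0$. The quantities $|S|$, $x(S)$ and $\lambda(S)$ are monotone, and $x(S)\ge|S|$, so $F$ is monotone.

Fix $S=C\cup A$ and $T=C\cup B$ with $c\ge1$. For any set $R$, let $\Psi(R)=x(R)^3-|R|^3\ge0$, and write
\[
F(R)=\bigl(1-\lambda(C)\bigr)|R|^3+\lambda(C)\,x(R)^3+G(R),
\qquad G(R)=\bigl(\lambda(R)-\lambda(C)\bigr)\Psi(R).
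\]
Inequality \eqref{eq:marg} is linear in the function, so we check it for each of the three terms. It holds for $|R|^3$. For $x(R)^3$, apply \eqref{eq:marg} for the cube to the sets $C\cup Z$, $A\setminus Z$ and $B\setminus Z$. This gives the required inequality with coefficients that are no larger.

It remains to treat $G$, which vanishes at $C$. Let $a'=|A\cap O|$, $b'=|B\cap O|$ and $x_0=x(C)$. Set
\[
\alpha=\lambda(S)-\lambda(C)=\frac{2sa'}{x_0(x_0+a')},\qquad
\beta=\lambda(T)-\lambda(C)=\frac{2sb'}{x_0(x_0+b')}.
\]
Then
\begin{equation}\label{eq:split}
\lambda(S\cup T)-\lambda(C)=\frac{2s(a'+b')}{x_0(x_0+a'+b')}
=\frac{\alpha}{1+b'/x(S)}+\frac{\beta}{1+a'/x(T)}.
\end{equation}
Write $x=x(S)$ and $y=|S|\ge c$. Since $x^2+xy+y^2\ge3xy$,
\begin{align*}
\Psi(S\cup T)&\le(x+b')^3-(y+b')^3
=(x-y)\bigl(x^2+xy+y^2+3b'(x+y)+3b'^2\bigr)\\
&\le\Psi(S)\Bigl(1+\frac{b'}x\Bigr)\Bigl(1+\frac{b'}y\Bigr)
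\le\Psi(S)\Bigl(1+\frac{b'}{x(S)}\Bigr)\Bigl(1+\frac bc\Bigr).
\end{align*}
The symmetric bound holds with $T$ in place of $S$. Multiplying \eqref{eq:split} by $\Psi(S\cup T)$ and using one bound for each term, we obtain
$G(S\cup T)\le(1+b/c)G(S)+(1+a/c)G(T)$.
\end{proof}

\section{Related Work}\label{sec:related}

For a cardinality constraint, Santiago and Yoshida \cite{SY} improved the ratio $5.95$ of \cite{BLY} to about $5.07$. Ghadiri, Santiago and Shepherd \cite{GSS} analyzed local search for the larger family of $\gamma$-meta-submodular functions, without determining the constant. The upper bound in Section~\ref{sec:ls} follows their outline. It uses Lemma~\ref{lem:avg}(i) and (ii) in place of their estimates.

For monotone submodular functions and a matroid, Chakrabarti and Kale \cite{CK} gave a one-pass algorithm with ratio $4$. Feldman, Liu, Norouzi-Fard, Svensson and Zenklusen \cite{FLNSZ} improved this to about $3.147$; see \cite{Rec} for recent progress. Feldman, Norouzi-Fard, Svensson and Zenklusen \cite{FNSZ}, and Huang, Kakimura, Mauras and Yoshida \cite{HKMY}, showed that a ratio below $2$ requires large memory. Lower bounds for submodular functions carry over to our class, but they are necessarily constants. We know of no earlier superconstant streaming lower bound for the class \eqref{eq:def}, and of no streaming algorithm for the whole class. For diversity objectives under a matroid, Ceccarello, Pietracaprina and Pucci \cite{CPP} give streaming algorithms in metrics of bounded doubling dimension.

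The result closest in spirit is that of Elenberg, Dimakis, Feldman and Karbasi \cite{EDFK}. They rule out a constant one-pass ratio in adversarial order for functions of constant submodularity ratio, already under a cardinality constraint. Theorem~\ref{thm:two} shows that no such example can satisfy \eqref{eq:def}.

We borrow several standard devices. Hiding an element among indistinguishable ones appears in \cite{EDFK,HKMY}, and reductions from the indexing problem appear in \cite{FNSZ}. Our algorithms guess the optimum as in Badanidiyuru, Mirzasoleiman, Karbasi and Krause \cite{BMKK}. The one-pass algorithm keeps several independent sets at once, as \cite{FLNSZ} does, and the two-pass algorithm uses the exchange rule of \cite{CK}.

\section{Local Search Subject to a Matroid Constraint}\label{sec:ls}

The algorithm of \cite{BLY} starts from an arbitrary basis and exchanges one element at a time while the value increases. For later use we allow some slack. Let $W$ be a set of rank $s$. A basis $Z\subseteq W$ is \emph{$\eta$-locally optimal in $W$} if $f(Z-z+u)\le(1+\eta)f(Z)$ for every basis $Z-z+u\subseteq W$.

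\begin{theorem}\label{thm:ls}
For monotone weakly submodular functions and matroids of rank $s\ge2$, local search has ratio at most $8+6/(s^2-1)$. For every $1\le r\le s$, there is an instance on a uniform matroid of rank $s$ with a basis $Z$ such that no exchange of at most $r$ elements improves $Z$, and
\[
\OPT\ge\frac{8s}{s+12r}\,f(Z).
\]
\end{theorem}

We first bound the marginal values at a local optimum.

\begin{lemma}\label{lem:loc}
If $Z$ is $\eta$-locally optimal in $W$ and $I\subseteq W$ is independent, then
\[
\sum_{u\in I\setminus Z}f(u\mid Z)\le\frac{3s+\eta s^2}{s-1}\,f(Z).
\]
\end{lemma}

\begin{proof}
By monotonicity we may extend $I$ to a basis in $W$. Brualdi's exchange theorem \cite{Bru} gives a bijection $u\mapsto z_u$ from $I\setminus Z$ to $Z\setminus I$ such that every $Z-z_u+u$ is a basis. Local optimality gives $f(u\mid Z-z_u)\le f(z_u\mid Z-z_u)+\eta f(Z)$. By \eqref{eq:grow},
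\[
f(u\mid Z)\le\frac{s\,f(u\mid Z-z_u)+f(z_u\mid Z-z_u)}{s-1}
\le\frac{(s+1)f(z_u\mid Z-z_u)+\eta sf(Z)}{s-1}.
\]
Sum over $u$ and apply Lemma~\ref{lem:avg}(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ls}]
Let $Z$ be a local optimum and let $O$ be optimal. Lemma~\ref{lem:avg}(i) with $a\le c=s$, and Lemma~\ref{lem:loc} with $\eta=0$, give
\[
f(O)\le f(Z)+f(O\setminus Z\mid Z)
\le\Bigl(1+\frac{7s^2-1}{3s(s+1)}\cdot\frac{3s}{s-1}\Bigr)f(Z)
=\Bigl(8+\frac6{s^2-1}\Bigr)f(Z).
\]

For the lower bound, take $Z$, $O$ and $F$ from \eqref{eq:cube}, and let $f(S)=F(S)+12rs\,|S\cap Z|$. This function is monotone and weakly submodular, with $f(Z)=s^3+12rs^2$ and $f(O)=8s^3$. If a set $S$ of size $s$ has $j\le r$ elements in $O$, then
\[
f(S)-f(Z)=\frac{2j}{s+j}\bigl((s+j)^3-s^3\bigr)-12rsj\le6j^2(s+j)-12rsj\le0.\qedhere
\]
\end{proof}

The streaming algorithms use local search to turn a set of small width into a feasible set.

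\begin{lemma}\label{lem:round}
Given a set $W$ of rank $s$, one can find in polynomial time, querying $f$ only on independent sets, a basis $Z\subseteq W$ with the following property. For every $m\ge1$ and every $X\subseteq W$ of size at most $2s$ and width at most $m$,
\[
f(X\cup Z)\le36m\,f(Z).
\]
\end{lemma}

\begin{proof}
Extend the most valuable independent pair in $W$ to a basis. Make single exchanges as long as one increases the value by a factor greater than $1+1/s$. By Lemma~\ref{lem:avg}(iii), the process stops after $O(s\log s)$ exchanges. Lemma~\ref{lem:loc} with $\eta=1/s$ bounds $\sum_{u\in I\setminus Z}f(u\mid Z)$ by $8f(Z)$ for every independent $I\subseteq W$. By Lemma~\ref{lem:avg}(i),
$f(X\cup Z)\le(1+\frac{13}3\cdot8m)f(Z)\le36mf(Z)$.
\end{proof}

\section{Lower Bounds for One Pass}\label{sec:lower}

Throughout this section the universe is $P\cup K$ with $|P|=n$. A set is independent if it has at most one element of $P$ and at most $s-1$ elements of $K$. Elements of $P$ arrive first.

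\begin{theorem}\label{thm:public}
For all $s,n\ge2$ there are a partition matroid and a monotone weakly submodular function on $ns$ elements for which the following hold in the public model, on streams of rank $s$ and length at most $n+s-1$.
\begin{enumerate}
\item[(a)] A one-pass algorithm that, with probability at least $2/3$, returns a feasible set of value greater than $(2/\sqrt s)\OPT$ uses $\Omega(n)$ bits.
\item[(b)] A randomized one-pass algorithm with ratio $\rho\le\sqrt s/4$ uses $\Omega(n/\rho)$ bits.
\end{enumerate}
The implied constants are absolute.
\end{theorem}

\begin{proof}
We reduce from the indexing problem. Alice holds $Q\subseteq\{1,\dots,n-1\}$, and Bob holds $i\in\{1,\dots,n-1\}$. After one message from Alice, Bob must decide whether $i\in Q$. A protocol that is correct with probability at least $2/3$ sends $\Omega(n)$ bits, even with shared randomness \cite{KNR}.

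Use the function of Proposition~\ref{prop:hard}. Alice feeds the algorithm $e_n$ and the elements $e_j$ with $j\in Q$. She sends its memory to Bob, who feeds it $K_i$. The stream has rank $s$. If $i\in Q$, then $K_i+e_i$ is feasible and $\OPT=s$. A feasible set without $e_i$ is plain and meets at most two groups, so its value is at most $2\sqrt s$.

Bob answers ``$i\in Q$'' exactly when the output has value greater than $2\sqrt s$. Whenever the algorithm in (a) succeeds, this answer is correct. That proves (a).

For the algorithm in (b), Bob is never wrong when $i\notin Q$. Suppose $i\in Q$, and let $p$ be the probability that the output has value greater than $2\sqrt s$. Then $s/\rho\le2\sqrt s+ps$, so $p\ge1/(2\rho)$. The players run $\lceil4\rho\rceil$ independent copies, and Bob answers ``$i\in Q$'' if any copy exceeds $2\sqrt s$. He errs with probability at most $\exp(-2)<1/3$. So the copies together use $\Omega(n)$ bits.
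\end{proof}

\begin{theorem}\label{thm:store}
In the element-store model, consider a randomized one-pass algorithm that holds at most $n/s$ elements on streams of rank $s$ and length $n+s-1$. Its ratio for monotone weakly submodular functions is at least $\sqrt s/3$. If all its value queries have width at most $w$, its ratio is also at least $s/(3w)$.
\end{theorem}

\begin{proof}
Let $|K|=s-1$. The stream lists $P$ and then $K$ in a fixed order. Choose $e=e_i$ uniformly from $P$.

For the first claim, use the restriction of \eqref{eq:hard} to $P\cup K_i$, with $K_i$ identified with $K$. On subsets $S$ of $P$ this function equals $\min\{s,\sqrt s\,|S|\}$. The set held after the first $n$ arrivals is therefore independent of $e$, and contains $e$ with probability at most $1/s$. The expected value of the output is at most $2\sqrt s+1\le3\sqrt s$, whereas $\OPT=s$.

For the second claim, use $f_e$ from \eqref{eq:width}. The width of a subset of $P$ is its size. By Proposition~\ref{prop:width}, the answers received during the first $n$ arrivals do not depend on $e$. So $e$ is again kept with probability at most $1/s$. Feasible sets without $e$ have value at most $2w$, and $\OPT\ge f_e(K+e)=w+s$. No feasible set has value above $2w+s$. The expected value of the output is thus at most $2w+1\le3w$.
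\end{proof}

\section{Streaming Algorithms}\label{sec:upper}

\subsection{One pass}

\begin{theorem}\label{thm:alg}
Given the rank $s$ and an integer $1\le q\le\sqrt s$, a deterministic polynomial-time one-pass algorithm maximizes a monotone weakly submodular function over an arbitrary matroid with ratio $O(q+s/q)$. It stores $O(s\log s)$ elements, and its value queries have width at most $3q$.
\end{theorem}

By \eqref{eq:grow}, it is dangerous to discard an element after testing it against a small set. We therefore fill $q$ independent sets without regard to value. This ensures that the $i$th discarded element of an optimal solution is tested against at least $\min\{qi,s\}$ elements. Another $q$ independent sets receive elements of moderate marginal value, and elements of very large marginal value are always kept.

The following procedure takes a guess $M>0$. Its threshold is
\[
\theta(x)=\begin{cases}M/\sqrt{qx}&\text{if }1\le x<s,\\ M/s&\text{if }x\ge s.\end{cases}
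\]
Note that $\theta$ is non-increasing and is never below $M/s$.

\medskip
\noindent{\sc Layers$(M)$}
\begin{algorithmic}[1]
\STATE Start with empty sets $I_1,\dots,I_{2q},H$; let $X$ always denote their union
\FOR{each arriving element $u$, provided that $f(X)<M$}
\STATE $x=|X|$ and $\delta=f(u\mid X)$
\IF{$x<s$ and $I_j+u$ is independent for some $j\le q$}
\STATE add $u$ to the first such $I_j$ \hfill(rule 1)
\ELSIF{$\delta\ge\theta(x)$ and $I_j+u$ is independent for some $j>q$}
\STATE add $u$ to the first such $I_j$ \hfill(rule 2)
\ELSIF{$\delta\ge M/q$}
\STATE add $u$ to $H$ \hfill(rule 3)
\ELSE
\STATE discard $u$
\ENDIF
\ENDFOR
\end{algorithmic}
\medskip

The first element is accepted by rule 1, so $\theta(0)$ is never needed. We prove two lemmas about this procedure before returning to the theorem.

\begin{lemma}\label{lem:size}
The set $X$, and every set on which {\sc Layers}$(M)$ queries $f$, has size at most $2s$ and width at most $3q$.
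\end{lemma}

\begin{proof}
Consider any moment at which $f(X)<M$. Rule 1 has accepted at most $s$ elements. Each use of rule 2 or 3 raised $f(X)$ by at least $M/s$, so these rules have accepted fewer than $s$ elements. Similarly $|H|<q$. Thus $X+u$ has size at most $2s$ and width at most $3q$. Once $f(X)\ge M$, the set $X$ no longer changes.
\end{proof}

\begin{lemma}\label{lem:main}
Suppose that {\sc Layers}$(M)$ ends with $f(X)<M$. For every feasible set $O$ and every basis $Z$,
\[
f(O)\le\Bigl(4+\frac{3(1+\ln s)}{q}\Bigr)f(X\cup Z)+\frac{49s}{q^2}\,M.
\]
\end{lemma}

\begin{proof}
Let $Y=X\cup Z$, so that $s\le|Y|\le3s$. By monotonicity, $f(X)<M$ throughout the run. So each $o\in O\setminus Y$ was examined and failed all three rules. Let $x_o$ and $\delta_o$ be the values of $x$ and $\delta$ at its arrival. Lemma~\ref{lem:avg}(i) and \eqref{eq:grow} give
\begin{equation}\label{eq:sum}
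f(O)\le f(Y)+\frac73\sum_{o\in O\setminus Y}f(o\mid Y)
\le f(Y)+\frac73\sum_{o\in O\setminus Y}\frac{3s\,\delta_o+f(Y)}{x_o}.
\end{equation}
We will use the following observation twice. If $i$ elements of $O$ are each spanned by $I_j$ on arrival, then $|I_j|\ge i$ when the last of them arrives. This holds because $O$ is independent and $I_j$ only grows.

Call $o\in O\setminus Y$ \emph{early} if $x_o<s$, and \emph{late} otherwise. An early element is spanned on arrival by each of $I_1,\dots,I_q$. So the $i$th early element has $x_o\ge qi$. There are at most $s$ elements in all, and hence
\begin{equation}\label{eq:harm}
\sum_{o\in O\setminus Y}\frac1{x_o}\le\frac{1+\ln s}{q}+1.
\end{equation}

Next call $o$ \emph{light} if $\delta_o<\theta(x_o)$, and \emph{blocked} otherwise. For light elements,
\[
\sum_{\text{light, early}}\frac{\delta_o}{x_o}\le\sum_{i\ge1}\frac{M}{q^{1/2}(qi)^{3/2}}\le\frac{3M}{q^2},
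\qquad
\sum_{\text{light, late}}\frac{\delta_o}{x_o}\le s\cdot\frac M{s^2}\le\frac M{q^2}.
\]
A blocked element has $\delta_o<M/q$, and is spanned on arrival by each of $I_{q+1},\dots,I_{2q}$. When the $i$th blocked element $o$ arrives, these sets hold at least $qi$ elements. Each of those raised $f(X)$ by at least $\theta(x_o)$, because $\theta$ is non-increasing. Therefore $qi\,\theta(x_o)<M$. If $o$ is early, this says that $x_o>qi^2$. If $o$ is late, it says that $i<s/q$. Consequently,
\[
\sum_{\text{blocked, early}}\frac{\delta_o}{x_o}\le\frac Mq\sum_{i\ge1}\frac1{qi^2}\le\frac{2M}{q^2},
\qquad
\sum_{\text{blocked, late}}\frac{\delta_o}{x_o}\le\frac sq\cdot\frac M{qs}=\frac M{q^2}.
\]
Altogether $\sum_o\delta_o/x_o\le7M/q^2$. Substituting this and \eqref{eq:harm} into \eqref{eq:sum} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The algorithm builds a basis of the stream greedily. It also runs {\sc Layers}$(\infty)$, which uses only rule 1; call its set $X^\infty$. Let $\mu$ be the largest value $f(X^\infty+u)$ seen so far, where $X^\infty$ is taken at the arrival of $u$. Initially $\mu=0$. The algorithm stores a witness set of value $\mu$.

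As long as $M>s\mu$, the run of {\sc Layers}$(M)$ coincides with that of {\sc Layers}$(\infty)$. Indeed, by induction, every step has $f(X)\le\mu<M$ and $\delta\le\mu<M/s$, so rules 2 and 3 do not apply.

The algorithm keeps an explicit copy of {\sc Layers}$(M)$ for each $M=2^k$, $k\in\mathbb Z$, in the interval $(\mu,s\mu]$. When $u$ arrives, it first updates $\mu$. It then deletes the copies that have left the interval, and starts the new ones from the state of {\sc Layers}$(\infty)$. Finally it passes $u$ to all copies. By the previous paragraph, each copy is in the state it would have reached by running from the beginning. There are $O(\log s)$ copies, so Lemma~\ref{lem:size} gives the bounds on storage and width.

At the end, let $W$ be the set of all stored elements, and output the basis $Z$ of Lemma~\ref{lem:round}. The witness set has size at most $s+1\le 2s$ and width at most $q+1\le3q$. Hence $\mu\le108qf(Z)$.

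Let $M$ be any power of two greater than $108qf(Z)$. Since $M>\mu$, the final set $X$ of {\sc Layers}$(M)$ belongs to an explicit copy or equals $X^\infty$. In both cases $X\subseteq W$. Lemmas~\ref{lem:round} and~\ref{lem:size} give
\[
f(X)\le f(X\cup Z)\le108qf(Z)<M,
\]
so Lemma~\ref{lem:main} applies. If $f(Z)=0$, letting $M\to0$ shows that $\OPT=0$. Otherwise choose $M\le216qf(Z)$. Then
\[
\OPT\le\Bigl(432q+324(1+\ln s)+49\cdot216\,\frac sq\Bigr)f(Z).
\]
Since $1+\ln s\le2\sqrt s\le q+s/q$, the theorem follows.
\end{proof}

We have not tried to optimize the constants. The guesses can be recomputed from the witness set, so the state between arrivals consists of lists of elements. In the public model the algorithm therefore uses $O(s\log s\log|U|)$ bits. With $q=\lfloor\sqrt s\rfloor$, its ratio matches Theorem~\ref{thm:public} up to a constant factor.

\begin{corollary}\label{cor:tight}
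There is an absolute constant $c_0$ with the following property. Let $3\le w\le\infty$ and $c_0s\log s\le m\le n/s$. Consider one-pass algorithms in the element-store model that hold at most $m$ elements and make value queries of width at most $w$. On streams of known rank $s$ and length $n+s-1$, their best ratio for monotone weakly submodular functions is $\Theta(\sqrt s+s/w)$.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:store} with Theorem~\ref{thm:alg} for $q=\lfloor\min\{w/3,\sqrt s\}\rfloor$.
\end{proof}

\subsection{Two passes and cardinality constraints}

The hard streams reveal almost all of their rank only after the important element has passed. We now show that a basis known in advance removes the obstacle.

\begin{theorem}\label{thm:two}
A monotone weakly submodular function can be maximized within an absolute constant factor in two passes over any matroid, and in one pass over a uniform matroid of known rank. The algorithm is deterministic, runs in polynomial time and stores $O(s\log s)$ elements.
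\end{theorem}

Let $K$ be a basis. For a general matroid it is found greedily in the first pass. For a uniform matroid it consists of the first $s$ elements. The following procedure reads the elements outside $K$. An element that leaves $J$ remains in $X$.

\medskip
\noindent{\sc Exchange$(M)$}
\begin{algorithmic}[1]
\STATE $X=K$ and $J=\emptyset$
\FOR{each arriving element $u\notin K$, provided that $f(X)<M$}
\STATE $\omega(u)=f(u\mid X)$
\IF{$\omega(u)<2M/s$}
\STATE discard $u$
\ELSIF{$J+u$ is independent}
\STATE add $u$ to $J$ and to $X$
\ELSE
\STATE let $v\ne u$ minimize $\omega(v)$ on the circuit of $J+u$
\STATE if $\omega(u)\ge2\omega(v)$, replace $v$ by $u$ in $J$ and add $u$ to $X$; otherwise discard $u$
\ENDIF
\ENDFOR
\end{algorithmic}

\begin{lemma}\label{lem:exch}
At the end of {\sc Exchange}$(M)$ we have $|X|\le2s$ and $f(X)\le6f(K\cup J)$. If $f(X)<M$, then $\OPT\le18M$.
\end{lemma}

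\begin{proof}
While $f(X)<M$, fewer than $s/2$ elements have been accepted, so $s\le|X|<3s/2$. This gives the size bound. We extend $\omega$ additively to sets.

Each accepted element $u$ increases $\omega(J)$ by at least $\omega(u)/2$. Hence $f(X)-f(K)=\omega(X\setminus K)\le2\omega(J)$. For $u$ in the final set $J$, let $C_u$ consist of $K$ and the elements of the final $J$ that arrived before $u$. This set was contained in $X$ when $u$ arrived. By \eqref{eq:grow},
\[
\omega(u)\le\tfrac32f(u\mid C_u)+M/s\le\tfrac32f(u\mid C_u)+\tfrac12\omega(u).
\]
So $\omega(u)\le3f(u\mid C_u)$, and summing gives $\omega(J)\le3f(J\mid K)$. Therefore $f(X)\le f(K)+6f(J\mid K)\le6f(K\cup J)$.

Now suppose that $f(X)<M$ at the end, and let $O$ be optimal. The elements of $O$ discarded in line 5 have total weight at most $2M$. Let $O'$ consist of those discarded in line 10. For $\tau\ge0$, put $J_\tau=\{v\in J:\omega(v)>\tau\}$. The span of $J_\tau$ never shrinks: when an element $v$ leaves it, the rest of the circuit lies in the new $J_\tau$ and spans $v$. Each $o\in O'$ with $\omega(o)/2>\tau$ was spanned by $J_\tau$ on arrival. The number of such elements is thus at most the final $|J_\tau|$. Integrating over $\tau$ gives $\omega(O')\le2\omega(J)\le2f(X)<2M$.

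It follows that $\omega(O\setminus X)\le4M$. By \eqref{eq:grow}, $f(o\mid X)\le\frac32\omega(o)+M/s$ for each $o\in O\setminus X$. These marginal values sum to at most $7M$. Lemma~\ref{lem:avg}(i) then gives $f(O)\le M+\frac73\cdot7M\le18M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $\mu$ be the largest of $f(K)$ and the values $f(K+u)$ seen so far, and store a witness. As long as $M>s\mu$, {\sc Exchange}$(M)$ accepts nothing. We can therefore maintain copies for the powers of two in $(\mu,s\mu]$, as in the proof of Theorem~\ref{thm:alg}. At the end, output the basis $Z$ that Lemma~\ref{lem:round} finds among the stored elements.

The witness and all the sets $K\cup J$ have size at most $2s$ and width at most $2$. Their values are at most $72f(Z)$. Every power of two $M>432f(Z)$ therefore exceeds $\mu$, and by Lemma~\ref{lem:exch} its run ends with $f(X)\le432f(Z)<M$. So $\OPT\le18M$ for every such $M$, which gives $\OPT\le18\cdot864\,f(Z)$.
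\end{proof}

\section{Conclusion and Open Problems}\label{sec:conclusion}

Weak submodularity lets a marginal value grow in proportion to the size of the set. For local search, the resulting ratio tends to $8$. In a single pass over a matroid, it becomes $\Theta(\sqrt s)$, although a cardinality constraint or a second pass keeps it constant.

Several questions remain. The leading constant of the one-pass ratio is not known, and neither are the best constants in Theorem~\ref{thm:two}. Corollary~\ref{cor:tight} does not cover queries of width two. Our algorithms store $O(s\log s)$ elements, and we do not know whether $O(s)$ suffice. Finally, our hard matroids have circuits of size two, while uniform matroids have none smaller than $s+1$. It would be interesting to determine the one-pass ratio as a function of both the rank and the size of the smallest circuit.

\end{document}
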